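\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hh}{\mathbf{h}}

\begin{document}

\title[Extrapolation with the Pickands process]{On optimal extrapolation with the Pickands process under a shape condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an independent sample from a law with tail quantile function $V(t)=F^{-1}(1-e^{-t})$ and local extreme value index $g=V''/V'$. We assume that, beyond a given level, $g$ is decreasing and convex or increasing and concave. From the Pickands process we construct two-sided confidence bands for $g$ and $V$ which extend beyond the range of the data and have at least their nominal coverage for every sample size. The number of order statistics is chosen from the data, and no bound on the index or on the size of the bias is used. Suppose further that $g$ and $g'$ are bounded, that $g$ stays away from $-1/2$, and that the effective sample size exceeds a constant. Then, at each individual distribution, no valid interval is shorter by more than a constant factor. This holds for $g(t)$ at all levels $t\geq\log n$, and for $V(t)$ in an explicit range of these levels. If a positive lower bound on the exponential rate of decrease of $|g'|$ is also given, we obtain valid and optimal intervals for the extreme value index itself and, when it is negative, for the endpoint. Every law in a domain of attraction with an exp-log density satisfies the shape condition from some level on.
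\end{abstract}

\maketitle

\section{Introduction}

\noindent Suppose that $X_1,\ldots,X_n$ are drawn independently from a distribution function $F$, and write $Z_k=X_{n-k+1,n}$ for the $k$th largest of them. The Pickands process is
\begin{equation*}
P_{n,k}(s)=\frac{1}{\log(1/s)}\log\frac{Z_k-Z_{[k/s]}}{Z_{[k/s]}-Z_{[k/s^2]}},\qquad \frac kn\leq s^2<1 .
\end{equation*}
Pickands (1975) \cite{pickands} used its value at $s=1/2$ to estimate the index $\gamma$ of a law in the domain of attraction $D(G_\gamma)$ of $G_\gamma(x)=\exp(-(1+\gamma x)^{-1/\gamma})$, and with it the upper tail of $F$. Limit laws were obtained by Dekkers and de Haan (1989) \cite{dh}, Drees (1995) \cite{drees95} and Segers (2005) \cite{segers}. Fall and Lo (2011) \cite{fl} studied weak convergence of the process in $s$. Such results require that $\sqrt k$ times an unknown remainder be under control, so the intervals drawn from them have no guaranteed level for a given $n$. One would like an interval for a quantile beyond the sample that has its stated level, needs no knowledge of the size of the bias, and is as short as the distribution at hand permits.

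\bigskip
\noindent Parts of this problem have been treated. Data-driven choices of $k$ are given by Drees and Kaufmann (1998) \cite{dk} and Guillou and Hall (2001) \cite{gh}; see Belzile and Davison (2026) \cite{bd} for a review. For $\gamma>0$, Carpentier and Kim (2015) \cite{ck15}, Boucheron and Thomas (2015) \cite{bt} and Lederer, Sabourin and Taheri (2025) \cite{lst} proved finite-sample error bounds for adaptive estimators. These bounds depend on the unknown bias. They also lose a power of $\log\log n$, which is unavoidable on the usual second order classes \cite{ck15}. On those classes, Carpentier and Kim (2014) \cite{ck14} obtained adaptive intervals for $\gamma>0$ after removing part of the model. Sasaki and Wang (2022) \cite{sw} gave asymptotically uniform intervals for the index and for extreme quantiles by allowing for the worst bias in a specified class. The recent preprint \cite{honest} treats a positive index with a second order bias of unknown exponent. M\"uller and Wang (2017) \cite{mw} keep $k$ fixed, so that their intervals do not shrink.

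\bigskip
\noindent We replace the bound on the bias by a condition on the shape of the local, or penultimate, index (see Gomes and de Haan (1999) \cite{gdh}). In its basic form the condition says that this index is monotone and varies more and more slowly. It has three consequences. First, the whole unobserved tail lies \emph{between} two curves fitted to four quantiles: the generalized Pareto fit of Pickands and a fit with one more parameter. Secondly, if $k$ is chosen by reading the Pickands process from the body of the sample upwards, the choice is a stopping time and the shape of these curves needs no correction for selection. Thirdly, the curvature of the tail, measured in standard errors, decreases geometrically along this scan. The scan therefore stops within a bounded number of steps of the right place.

\bigskip
\noindent This gives bands with finite-sample coverage, whatever the sign of the index (Theorem \ref{t1}). Under a boundedness condition, and away from the index $-1/2$, their lengths are optimal up to a constant at each single distribution, over an explicit range of levels (Theorems \ref{t2} and \ref{t3}). No iterated logarithm is lost. We know of no earlier two-sided intervals for extreme quantiles with both properties. Like any basis for extrapolation, the shape condition cannot be checked beyond the data. We make no attempt to optimize the constants.

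\bigskip
\noindent Several ideas come from elsewhere. Hanson and Koopmans (1964) \cite{hk} extrapolated from two order statistics to obtain exact one-sided limits under an increasing hazard rate, and Lam and Mottet (2017) \cite{lm} bounded tails with a convex density. Our counting of zeros is the classical method of Chebyshev systems \cite{ks}. That shape constraints permit valid adaptive inference is known in regression, from D\"umbgen (2003) \cite{dumbgen} among others. The comparison at each single distribution, and the use of geometric growth to avoid logarithmic losses, follow the work of Cai, Low and Xia (2013) \cite{clx} on monotone and convex regression.

\section{Results}

\noindent We begin with the model. Put
\begin{equation*}
V(t)=F^{-1}(1-e^{-t}),\qquad t>0,
\end{equation*}
so that $V(\log(1/p))$ is the upper $p$-quantile. We call $t$ a level. The sample reaches levels of about $\log n$. Where $V$ is smooth, let $\varphi=\log V'$, and call $g=\varphi'$ the local index. It is constant exactly for generalized Pareto tails. If $g(t)\to\gamma\in\mathbb R$, then $F\in D(G_\gamma)$ by the von Mises criterion \cite[Chapter 1]{hf}.

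\bigskip
\noindent Fix $t_0>0$, an integer $m\geq1$ and a number $r\geq0$. The class $\F=\F_{m,r}(t_0)$ consists of the laws such that, on $[t_0,\infty)$, we have $V'=e^\varphi$, where $\varphi$ is of class $C^m$, $\varphi^{(m)}$ is locally absolutely continuous, and
\begin{equation}
\varphi^{(m+1)}=\sigma\theta\ \text{ a.e.},\qquad \sigma\in\{-1,1\},\quad 0\leq\theta<\infty,\quad e^{rt}\theta(t)\ \text{nonincreasing}. \tag{SC}\label{SC}
\end{equation}
We take $\theta$ right-continuous. The sign $\sigma$ is unknown, and $F$ is arbitrary below level $t_0$. The basic case is $m=1$, $r=0$, in which $g$ is nonincreasing and convex, or nondecreasing and concave. Set
\begin{equation*}
\omega(x)=\int_0^x\frac{(x-y)^m}{m!}e^{-ry}\,dy,\qquad
\nu=\begin{cases}m+1&\text{if } r=0,\\ m&\text{if } r>0.\end{cases}
\end{equation*}
Then $\omega(x)\asymp x^\nu$ and $\omega'(x)\asymp x^{\nu-1}$ for $x\geq1$. When $\nu=1$, that is, $m=1$ and $r>0$, we also allow $t=\infty$. In that case $g(\infty)=\gamma$ is finite and $V(\infty)$ is the upper endpoint of $F$.

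\bigskip
\noindent\emph{Windows.} Fix $\alpha\in(0,1/2)$, any $\kappa>0$, and $s$ such that $1/s$ is an integer larger than $1$. Put $h=\log(1/s)$, $d=m+2$, $\hh^\circ=(h,\ldots,h)\in\mathbb R^d$ and $\K=\{s^{-j}:j\geq0\}\cap[1,n]$. We may write $Z_k=V(T_k)$, where $T_k$ is the $k$th largest of $n$ independent standard exponential variables. For $k\in\K$ with $k\geq s^{-d}$, the window $k$ consists of the ranks $k,sk,\ldots,s^dk$. Its spacings are
\begin{equation*}
Y_{k,i}=Z_{s^ik}-Z_{s^{i-1}k},\qquad H_{k,i}=T_{s^ik}-T_{s^{i-1}k},\qquad 1\leq i\leq d .
\end{equation*}
The variables $T_k$ and $H_k=(H_{k,1},\ldots,H_{k,d})$ are not observed, but their laws are known. For $k=s^{-j}\in\K$, let $I_k$ be the closed equal-tailed interval that misses $T_k$ with probability $\alpha/\{2(j+1)(j+2)\}$. Let $J_k$ be the product of the $d$ closed equal-tailed intervals that miss $H_{k,i}$ with probability $\alpha/(2d)$ each.

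\bigskip
\noindent\emph{Two fits.} Let $\E_0$ be the space of polynomials of degree at most $m$, and let $\E_1=\E_0+\mathbb R\omega$. For $\hh\in(0,\infty)^d$ put $x_0=0$ and $x_i=h_1+\cdots+h_i$. Consider the equations
\begin{equation}
\int_{x_{i-1}}^{x_i}e^{f(x)}\,dx=Y_{k,i}. \label{fit}
\end{equation}
Let $f_0[k,\hh]\in\E_0$ solve them for $2\leq i\leq d$, and let $f_1[k,\hh]\in\E_1$ solve them for $1\leq i\leq d$. By Lemma \ref{l1}, both exist and are unique if the $Y_{k,i}$ are positive. Let $c_k$ be the coefficient of $\omega$ in $f_1[k,\hh^\circ]$, with $c_k=\infty$ if some $Y_{k,i}$ vanishes. This statistic is a function of $P_{n,s^2k}(s),\ldots,P_{n,s^dk}(s)$. For $m=1$, the slope of $f_0[k,\hh^\circ]$ is $P_{n,s^3k}(s)$, and $c_k=0$ if and only if $P_{n,s^2k}(s)=P_{n,s^3k}(s)$.

\bigskip
\noindent\emph{Choice of $k$.} Let $\bar k$ be the largest $k\in\K$ with $\min I_k\geq t_0$. Put
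\begin{equation}
k'=\max\{k\in\K:\ s^{-2d}\leq k\leq\bar k,\ \sqrt k\,|c_k|\leq\kappa\},\qquad \hat k=s^dk' . \label{rule}
\end{equation}
Thus we move up the sample until a window looks flat, and then use the next window above it.

\bigskip
\noindent\emph{The bands.} Let $u\in I_{\hat k}$, $v\in I_1$, $\hh\in J_{\hat k}$ and $f\in\{f_0[\hat k,\hh],f_1[\hat k,\hh]\}$ vary. Denote by $\langle\cdot\rangle$ the smallest closed interval of the extended line containing all the resulting values. For $t\geq\hat t=\max I_{s^d\hat k}$, define
\begin{align*}
\Gamma_n(t)&=\big\langle f'(t-u)\big\rangle,\\
B_n(t)&=\Big\langle Z_{s^d\hat k}+\int_{x_d}^{t-u}e^{f(x)}dx\Big\rangle\cap\Big\langle Z_1+\int_{v-u}^{t-u}e^{f(x)}dx\Big\rangle .
\end{align*}
If $t<\hat t$, or if $\hat k$ or the fits are undefined, both sets are the whole extended line.

\begin{theorem}\label{t1}
For every $n$ and every $F\in\F$,
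\begin{equation*}
\PP_F\big(g(t)\in\Gamma_n(t)\text{ and }V(t)\in B_n(t)\text{ for all }t\geq t_0\big)\geq1-\alpha .
\end{equation*}
If $\nu=1$, the level $t=\infty$ is included.
\end{theorem}

\noindent To describe the lengths, we attach to $F\in\F$ and $n$ the numbers
\begin{equation*}
\tau=\inf\{t\geq t_0:\theta(t)\leq(ne^{-t})^{-1/2}\},\qquad k^*=ne^{-\tau},\qquad \delta=1/\sqrt{k^*}.
\end{equation*}
We call $k^*$ the effective sample size. For $t\geq\log n$, put
\begin{equation*}
W(t)=\begin{cases}V'(\log n)&\text{if } g\leq-1/2\text{ on }[t_0,\infty),\\[4pt]
\displaystyle\int_\tau^t\min\{1,\delta(x-\tau)^\nu\}V'(x)\,dx&\text{otherwise.}\end{cases}
\end{equation*}
For $M>0$ and $0<\eta\leq1/4$ we use the regularity conditions
\begin{equation}
\max(|\varphi'|,\ldots,|\varphi^{(m)}|,\theta)\leq M\quad\text{on }[t_0,\infty), \tag{RC1}\label{RC1}
\end{equation}
\begin{equation}
|g+1/2|\geq\eta\quad\text{on }[t_0,\infty). \tag{RC2}\label{RC2}
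\end{equation}
The procedure uses neither $M$ nor $\eta$. Let $\beta\in(0,1)$. In this section and the next, the positive constants $c$, $C$ and $k_0$ depend only on $m,r,s,\kappa,\alpha,\beta,M,\eta$. They do not depend on $n$, $F$, $t$ or $t_0$.

\begin{theorem}\label{t2}
There are $C$ and $k_0$ with the following property. If $F\in\F$ satisfies \eqref{RC1} and $k^*\geq k_0$, then with probability at least $1-\beta$:
\begin{itemize}
\item[(a)] $|\Gamma_n(t)|\leq C\delta(t-\tau)^{\nu-1}$ for all $t\geq\log n$;
\item[(b)] $|B_n(t)|\leq CW(t)$ for all $t\geq\log n$ such that $\delta(t-\tau)^\nu\leq1$;
\item[(c)] if $\nu=1$, then $|\Gamma_n(\infty)|\leq C\delta$; if moreover $g\leq-\eta$ on $[t_0,\infty)$, then $|B_n(\infty)|\leq CW(\infty)$.
\end{itemize}
\end{theorem}

\noindent Call a random interval \emph{valid} for a parameter if it covers that parameter with probability at least $1-\alpha$ under every law in $\F$. The next result allows the competing interval to be designed for the particular $F$ and $t$.

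\begin{theorem}\label{t3}
There is $c>0$ with the following property. Let $F\in\F$ satisfy \eqref{RC1}, \eqref{RC2} and $k^*\geq e^2$, and let $t\geq\log n$.
\begin{itemize}
\item[(a)] If $S$ is valid for $g(t)$, then $\PP_F(|S|\geq c\delta(t-\tau)^{\nu-1})\geq1-2\alpha-\beta$.
\item[(b)] If $S$ is valid for $V(t)$, then $\PP_F(|S|\geq cW(t))\geq1-2\alpha-\beta$.
\end{itemize}
These bounds hold also for $t=\infty$ in the respective cases of Theorem \ref{t2}(c).
\end{theorem}

\section{Proof of the results}

\noindent Our probabilistic tool is the representation of R\'enyi (1953) \cite{renyi}: there are independent standard exponential variables $\xi_1,\ldots,\xi_n$ such that
\begin{equation}
T_k=\sum_{i=k}^n\xi_i/i,\qquad 1\leq k\leq n. \label{renyi}
\end{equation}
Write $|\cdot|$ for the maximum norm of a vector. Computing means and variances gives
\begin{equation}
\mathbb E\big(T_k-\log(n/k)\big)^2\leq3/k,\qquad \mathbb E|H_k-\hh^\circ|^2\leq C/k. \label{mom}
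\end{equation}
Hence, by Chebyshev's inequality, all $u\in I_k$ and $\hh\in J_k$ satisfy
\begin{equation}
|u-\log(n/k)|\leq C(1+\log k)/\sqrt k,\qquad |\hh-\hh^\circ|\leq C/\sqrt k. \label{size}
\end{equation}
We also record that, by \eqref{SC} and the definition of $\tau$,
\begin{equation}
\theta(t)\geq\delta e^{-r(t-\tau)}\quad(t_0\leq t<\tau),\qquad \theta(t)\leq\delta e^{-r(t-\tau)}\quad(t\geq\tau). \label{tau}
\end{equation}

\begin{lemma}\label{l1}
Let $\E$ be $\E_0$ or $\E_1$, let $N$ be its dimension, and let $z_0<\cdots<z_N$. The map
\begin{equation*}
\Lambda(f)=\Big(\log\int_{z_{i-1}}^{z_i}e^{f(x)}dx\Big)_{1\leq i\leq N}
\end{equation*}
is a bijection from $\E$ onto $\mathbb R^N$. Its inverse is smooth, jointly in its argument and in the nodes $z_i$.
\end{lemma}

\begin{proof}
A nonzero element of $\E$ has at most $N-1$ real zeros, counted with multiplicity. For elements of $\E_1\setminus\E_0$ this follows from Rolle's theorem, since their derivative of order $m+1$ never vanishes.

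If $\Lambda(f)=\Lambda(\tilde f)$, then $f-\tilde f$ vanishes in each of the $N$ open intervals, so $f=\tilde f$. For the same reason the differential of $\Lambda$, which sends $q$ to the $N$ averages $\int qe^f/\int e^f$, is injective. So the image of $\Lambda$ is open.

To see that the image is closed, it suffices to show that a sequence with bounded image is bounded. Otherwise there are $R_j\to\infty$ and $q_j\to q\neq0$ in $\E$ with $\Lambda(R_jq_j)$ bounded. The $i$th coordinate of $\Lambda(R_jq_j)/R_j$ tends to $\max_{[z_{i-1},z_i]}q$, so all these maxima are zero. Thus $q\leq0$ on $[z_0,z_N]$, and each of the $N$ closed intervals contains a zero of $q$. A zero shared by two intervals is an interior maximum and has multiplicity at least two. So $q$ has at least $N$ zeros, a contradiction.

Hence $\Lambda$ is onto. Smoothness follows from the implicit function theorem.
\end{proof}

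\noindent The next lemma traps the tail between the two fits.

\begin{lemma}\label{l2}
Let $F\in\F$ and suppose that $T=T_k\geq t_0$. Take $\hh=H_k$ and write $f_i=f_i[k,H_k]$. Then
\begin{equation}
\sigma f_0^{(j)}(x)\leq\sigma\varphi^{(j)}(T+x)\leq\sigma f_1^{(j)}(x),\qquad x\geq x_d,\quad j=0,1. \label{bracket}
\end{equation}
Moreover, the coefficient $\tilde c_k$ of $\omega$ in $f_1$ satisfies
\begin{equation}
\theta(T_{s^dk})\leq|\tilde c_k|\leq\theta(T_k). \label{curv}
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ be either $\sigma(\varphi(T+\cdot)-f_0)$ or $\sigma(f_1-\varphi(T+\cdot))$. Since $\varphi(T+\cdot)$ also satisfies \eqref{fit}, the function $q$ has $m+1$ distinct zeros in $(0,x_d)$ in the first case and $m+2$ in the second. Apply Rolle's theorem repeatedly, and let $z_j$ be the largest of the zeros of $q^{(j)}$ so obtained. Then $z_m<\cdots<z_0<x_d$. If $q^{(m+1)}\geq0$ a.e.\ on $[z_m,\infty)$, successive integrations give $q^{(j)}\geq0$ on $[z_j,\infty)$ for $j=m,\ldots,0$, and \eqref{bracket} follows.

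In the first case $q^{(m+1)}=\theta(T+\cdot)\geq0$. In the second,
\begin{equation*}
q^{(m+1)}(x)=e^{-rx}w(x),\qquad w(x)=\sigma\tilde c_k-e^{rx}\theta(T+x),
\end{equation*}
and $w$ is nondecreasing. Here $q^{(m)}$ has a further zero $z'\in(0,z_m)$. The integral of $e^{-rx}w(x)$ over $[z',z_m]$ vanishes, so $w(z')\leq0\leq w(z_m)$. Thus $w\geq0$ on $[z_m,\infty)$, as required. Finally $w(0)\leq0\leq w(x_d)$, which implies \eqref{curv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The probability that $T_k\notin I_k$ for some $k\in\K$ is at most $\alpha/2$. By \eqref{rule}, the event $\{\hat k=k\}$ depends only on the $Z_l$ with $l\geq k$, hence only on $\xi_k,\ldots,\xi_n$. By \eqref{renyi}, $H_k$ depends only on $\xi_1,\ldots,\xi_{k-1}$. Therefore
\begin{equation*}
\PP(\hat k\text{ is defined},\ H_{\hat k}\notin J_{\hat k})=\sum_k\PP(\hat k=k)\,\PP(H_k\notin J_k)\leq\alpha/2 .
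\end{equation*}
Suppose that neither failure occurs and that $\hat k$ is defined. Then $T_{\hat k}\geq T_{\bar k}\geq t_0$, and the true values $u=T_{\hat k}$, $v=T_1$, $\hh=H_{\hat k}$ are among those allowed in the bands. For these values $u+x_d=T_{s^d\hat k}$, so $v-u\geq x_d$, and $t-u\geq x_d$ for $t\geq\hat t$.

Now \eqref{bracket} with $j=1$ gives $g(t)\in\Gamma_n(t)$. With $j=0$ it shows that $V'(u+\cdot)$ lies between $e^{f_0}$ and $e^{f_1}$, in a fixed order, on $[x_d,\infty)$. Integrating from $x_d$ to $t-u$, and from $v-u$ to $t-u$, gives $V(t)\in B_n(t)$. The inequalities pass to the limit $t=\infty$ when $\nu=1$.
\end{proof}

\noindent We turn to the lengths, and first locate the selected window.

\begin{lemma}\label{l3}
Under the hypotheses of Theorem \ref{t2}, with probability at least $1-\beta$, the rank $\hat k$ is defined, $T=T_{\hat k}\geq t_0$, and
\begin{equation*}
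k^*/C\leq\hat k\leq Ck^*,\qquad |T-\log(n/\hat k)|+|H_{\hat k}-\hh^\circ|\leq C\delta,\qquad \theta(T)\leq C\delta .
\end{equation*}
\end{lemma}

\begin{proof}
The constant $k_0$ is chosen last. By \eqref{size}, $\bar k\geq cne^{-t_0}\geq ck^*$. So $\PP(T_{\bar k}<t_0)\leq\PP(T_{\bar k}\notin I_{\bar k})\leq\beta/5$ if $k_0$ is large. We work on the event $T_{\bar k}\geq t_0$.

Suppose that $k\leq\bar k$ and $|H_k-\hh^\circ|\leq h/2$. By \eqref{RC1}, the numbers $\log Y_{k,i}-\varphi(T_k)$ are bounded. Adding a constant to all the $\log Y_{k,i}$ adds the same constant to the fit, and the inverse in Lemma \ref{l1} is Lipschitz on compact sets. Hence $|c_k-\tilde c_k|\leq C_1|H_k-\hh^\circ|$ for some constant $C_1$. By \eqref{curv},
\begin{equation}
\theta(T_{s^dk})-C_1|H_k-\hh^\circ|\leq|c_k|\leq\theta(T_k)+C_1|H_k-\hh^\circ|. \label{ck}
\end{equation}

\emph{The scan does not stop too early.} Let $A$ be large and $Ak^*\leq k\leq\bar k$. Then $\log(n/(s^dk))\leq\tau-1$. By \eqref{mom}, outside an event of probability $Ck^*/k$ we have $T_{s^dk}<\tau$ and $|H_k-\hh^\circ|\leq\delta/(2C_1)\leq h/2$. In that case \eqref{tau} and \eqref{ck} give
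\begin{equation*}
\sqrt k\,|c_k|\geq\sqrt k\,\delta/2\geq\sqrt A/2>\kappa .
\end{equation*}
The exceptional probabilities sum over the geometric grid to at most $C/A\leq\beta/5$.

\emph{The scan does not stop too late.} Let $k_1$ be the largest element of $\K$ not exceeding $k^*/A$. Increasing $A$ if necessary, we have $k_1\leq\bar k$, $\log(n/k_1)\geq\tau+1$ and $\sqrt{k_1}\,\delta\leq\kappa/2$. By \eqref{mom}, $\PP(T_{k_1}<\tau)\leq3/k_1\leq\beta/5$. If $T_{k_1}\geq\tau$, then \eqref{tau} and \eqref{ck} show that a sufficiently large $k\leq k_1$ satisfies $\sqrt k\,|c_k|\leq\kappa$ on the event
\begin{equation*}
\Omega_k=\{\sqrt k\,|H_k-\hh^\circ|\leq\kappa/(2C_1)\}.
\end{equation*}
By \eqref{renyi}, the law of $\sqrt k(H_k-\hh^\circ)$ does not depend on $n$ and tends to a centered normal law as $k\to\infty$. Thus $\PP(\Omega_k)\geq\pi_0>0$ for large $k$. The events $\Omega_k$, for $k=s^{jd}k_1$ and $0\leq j<N$, involve disjoint sets of the $\xi_i$. Choose $N$ with $(1-\pi_0)^N\leq\beta/5$. For large $k_0$, one of these events occurs with probability at least $1-\beta/5$.

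We have shown that, with probability at least $1-4\beta/5$, we have $T_{\bar k}\geq t_0$ and both $k'$ and $\hat k$ lie in $[k^*/C,Ck^*]$. This range contains a bounded number of grid points. By \eqref{mom}, outside a further event of probability $\beta/5$, all of them satisfy $|T_k-\log(n/k)|+|H_k-\hh^\circ|\leq C\delta$, with a larger $C$. Finally $T=T_{s^dk'}$, so the left inequality in \eqref{ck} at $k'$ gives $\theta(T)\leq\kappa/\sqrt{k'}+C\delta\leq C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We work on the event of Lemma \ref{l3}. Let $\Delta=t-\tau\geq\log k^*$. By \eqref{size}, for large $k_0$,
\begin{equation}
|T-\tau|\leq C,\qquad \hat t\leq\log n,\qquad |u-T|\leq C\delta\log k^*\leq1\quad(u\in I_{\hat k}). \label{level}
\end{equation}
Let $\ell$ be the Taylor polynomial of degree $m$ of $\varphi(T+\cdot)$ at $0$. Since $\theta(T+x)\leq C\delta e^{-rx}$,
\begin{equation*}
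|\varphi^{(j)}(T+x)-\ell^{(j)}(x)|\leq C\delta\,\omega^{(j)}(x),\qquad x\geq0,\quad j=0,1 .
\end{equation*}
Take $\hh\in J_{\hat k}\cup\{\hh^\circ\}$. Then $|\hh-H_{\hat k}|\leq C\delta$, and the coefficients of $\ell-\ell(0)$ are bounded by $M$. It follows that
\begin{equation*}
\Big|\log Y_{\hat k,i}-\log\int_{x_{i-1}}^{x_i}e^{\ell(x)}dx\Big|\leq C\delta,\qquad 1\leq i\leq d .
\end{equation*}
Now $\ell$ belongs to both $\E_0$ and $\E_1$. Subtract $\varphi(T)$ and use again the Lipschitz property of the inverse in Lemma \ref{l1}. For either fit $f=f_i[\hat k,\hh]$, the coefficients of $f-\ell$ in the basis $1,x,\ldots,x^m,\omega$ are at most $C\delta$ in absolute value. We arrive at
\begin{equation}
|f^{(j)}(x)-\varphi^{(j)}(T+x)|\leq C\delta(1+x)^{\nu-j},\qquad x\geq0,\quad j=0,1. \label{close}
\end{equation}

(a) By \eqref{level} and \eqref{close},
\begin{equation*}
|f'(t-u)-g(t)|\leq C\delta\Delta^{\nu-1}+|g(t+T-u)-g(t)| .
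\end{equation*}
If $\nu\geq2$, the last term is at most $M|T-u|\leq C\delta\Delta$. If $\nu=1$, it is at most $\delta$, because $|g'|=\theta\leq\delta$ beyond $\tau$. This proves (a).

(b) As $\delta\Delta^\nu\leq1$, the bound \eqref{close} gives
\begin{equation}
|e^{f(x)}-V'(T+x)|\leq C\delta(1+x)^\nu V'(T+x)\leq CV'(T+x) \label{expclose}
\end{equation}
for $0\leq x\leq\Delta+C$. We have $V(t)=Z_{s^d\hat k}+\int_{x^*}^{t-T}V'(T+x)\,dx$, where $x^*=\sum_iH_{\hat k,i}$ and $|x^*-x_d|\leq C\delta$. Compare the integrands, the lower limits and the upper limits. Every point of the first interval defining $B_n(t)$ is then within
\begin{equation*}
C\delta\Big\{\int_T^t(1+x-T)^\nu V'(x)\,dx+V'(\tau)+\Delta V'(t)\Big\}
\end{equation*}
of $V(t)$. By \eqref{RC1}, $V'$ changes by a bounded factor over an interval of bounded length. So this quantity is at most $C\delta\int_\tau^t(x-\tau)^\nu V'(x)\,dx$. Indeed, the contributions near $\tau$ are bounded by the integral over $[\tau+1,\tau+2]$, and the last term by the integral over $[t-1,t]$.

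If $g\leq-1/2$, we use the second interval. Here $|v-\log n|\leq C$ by \eqref{size}, so \eqref{expclose} gives
\begin{equation*}
\Big|\int_{v-u}^{t-u}e^{f(x)}dx\Big|\leq C\int_{\log n-C}^\infty V'(x)\,dx\leq CV'(\log n).
\end{equation*}
This proves (b).

(c) Let $\nu=1$. The first claim follows from \eqref{close} with $j=1$ and $x\to\infty$. For all $x\geq0$, \eqref{close} gives
\begin{equation*}
e^{f(x)}\leq Ce^{C\delta x}V'(T+x),\qquad |e^{f(x)}-V'(T+x)|\leq C\delta(1+x)e^{C\delta x}V'(T+x).
\end{equation*}
Suppose that $g\leq-\eta$, and take $k_0$ so large that $C\delta\leq\eta/2$. By the second inequality and $|x^*-x_d|\leq C\delta$, the first interval at $t=\infty$ has length at most $C\delta V'(\tau)$. This is at most a constant times the integral in the definition of $W(\infty)$. If $g\leq-1/2$, the first inequality and $\delta\log k^*\leq1$ bound the length of the second interval by $CV'(\log n)$.
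\end{proof}

\noindent For the lower bound we perturb $\varphi$. Given a continuous $\psi$ on $[t_0,\infty)$, let $F_\psi$ be the law whose function $V_\psi$ equals $V$ on $(0,t_0]$ and equals $V(t_0)+\int_{t_0}^xe^{\varphi+\psi}$ at $x>t_0$. Put
\begin{equation*}
D_\psi=|\psi|+|V_\psi-V|/V' .
\end{equation*}

\begin{lemma}\label{l4}
Assume \eqref{RC1}. If $L>t_0$ and $D_\psi\leq e^{-M}$ on $[t_0,L]$, then the total variation distance between the laws of samples of size $n$ from $F$ and from $F_\psi$ is at most
\begin{equation*}
C\Big(n\int_{t_0}^LD_\psi(x)^2e^{-x}dx\Big)^{1/2}+ne^{-L}.
\end{equation*}
\end{lemma}

\begin{proof}
For $x,y\geq t_0$ with $|y-x|\leq1$ we have $|V(y)-V(x)|\geq e^{-M}V'(x)|y-x|$. Also $V_\psi(x)\geq V(t_0)$. So for $x\in[t_0,L]$ there is a unique $R(x)\geq t_0$ with $V(R(x))=V_\psi(x)$, and $|R(x)-x|\leq e^MD_\psi(x)$. Differentiating,
\begin{equation*}
|\log R'(x)|=|\psi(x)+\varphi(x)-\varphi(R(x))|\leq CD_\psi(x).
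\end{equation*}
The two laws agree on $(-\infty,V(t_0)]$. The probability of exceeding $V_\psi(x)$ is $e^{-x}$ under $F_\psi$ and $e^{-R(x)}$ under $F$. Hence the Kullback--Leibler divergence of the law of $\min(X_1,V_\psi(L))$ under $F_\psi$ from its law under $F$ is
\begin{equation*}
\int_{t_0}^L(R-x-\log R')e^{-x}dx+(R(L)-L)e^{-L}=\int_{t_0}^L(R'-1-\log R')e^{-x}dx,
\end{equation*}
by an integration by parts and $R(t_0)=t_0$. This is at most $C\int_{t_0}^LD_\psi^2e^{-x}dx$. Apply Pinsker's inequality to the truncated samples, and add the probability under $F_\psi$ that some observation is truncated, which is at most $ne^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $L=\log(4n/\beta)$, and let $\varepsilon\in(0,1)$ be a small constant. Each perturbation $\psi$ that we finally use will satisfy $F_\psi\in\F$ and, for some $\bar x$,
\begin{equation}
D_\psi(x)\leq C\varepsilon\,n^{-1/2}e^{x/2}e^{-\eta|x-\bar x|},\qquad t_0\leq x\leq L. \label{hidden}
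\end{equation}
For small $\varepsilon$, Lemma \ref{l4} then bounds the total variation distance by $\beta/2$. Under $F$, a valid interval therefore contains the parameters of any two such laws with probability at least $1-2\alpha-\beta$. It remains to find two whose parameters are far enough apart.

Let $b(x)=\varepsilon\delta e^{-r(x-\tau)}$, and define on $[t_0,\infty)$
\begin{equation*}
\theta_+=\max(\theta,b\,\mathbf 1_{\{x<t\}}),\qquad \theta_-=\max(\theta-b\,\mathbf 1_{\{x\geq\tau\}},0).
\end{equation*}
Both functions $e^{rx}\theta_\pm(x)$ are nonincreasing. By \eqref{tau}, $\theta_\pm=\theta$ below $\tau$. Also $\theta_-\leq\theta\leq\theta_+$, $|\theta_\pm-\theta|\leq b$, and $\theta_+-\theta_-=b$ on $[\tau,t)$. Put
\begin{equation*}
\psi_\pm(x)=\sigma\int_{t_0}^x\frac{(x-y)^m}{m!}(\theta_\pm-\theta)(y)\,dy .
\end{equation*}
Then $F_{\psi_\pm}\in\F$, and this remains true if a constant is added to $\psi_\pm$. The functions $\psi_\pm$ vanish below $\tau$ and have opposite signs. They satisfy
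\begin{equation}
|\psi_\pm(x)|\leq\varepsilon\delta\,\omega(x-\tau)\quad(x\geq\tau),\qquad \sigma(\psi_+-\psi_-)(x)=\varepsilon\delta\,\omega(x-\tau)\quad(\tau\leq x\leq t). \label{psi}
\end{equation}
Since $\delta e^{(x-\tau)/2}=n^{-1/2}e^{x/2}$, we have $|\psi_\pm|\leq C\varepsilon\leq1$ on $[t_0,L]$. Note that $t-\tau\geq2$. The two local indices at $t$ differ by
\begin{equation}
\varepsilon\delta\,\omega'(t-\tau)\geq c\,\delta(t-\tau)^{\nu-1}. \label{gap}
\end{equation}
As $g$ is continuous, \eqref{RC2} leaves two cases.

\emph{Case 1: $g\geq-1/2+\eta$.} For $\tau\leq x\leq L$,
\begin{equation*}
D_{\psi_\pm}(x)\leq|\psi_\pm(x)|+C\int_\tau^x|\psi_\pm(y)|e^{(1/2-\eta)(x-y)}dy\leq C\varepsilon\delta e^{(1/2-\eta)(x-\tau)} .
\end{equation*}
This is \eqref{hidden} with $\bar x=\tau$, and \eqref{gap} proves (a). Since $\max(\psi_+,\psi_-)\geq0$, \eqref{psi} gives
\begin{equation*}
|V_{\psi_+}(t)-V_{\psi_-}(t)|\geq\int_\tau^t\big(1-e^{-\varepsilon\delta\omega(x-\tau)}\big)V'(x)\,dx\geq cW(t).
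\end{equation*}
In the last step we used $\omega(z)\geq cz^\nu$ for $z\geq1$, and bounded the part of $W(t)$ over $[\tau,\tau+1]$ by a constant times its part over $[\tau+1,\tau+2]$. This proves (b).

\emph{Case 2: $g\leq-1/2-\eta$.} Now a shift of the top of the sample is easier to detect, and we cancel it by a change of scale. Choose constants $a_\pm$ such that $V_{\psi_\pm-a_\pm}(L)=V(L)$, that is,
\begin{equation*}
e^{a_\pm}=\int_{t_0}^Le^{\psi_\pm}V'\Big/\int_{t_0}^LV' .
\end{equation*}
The denominator is at least $cV'(t_0)$, and $\int_{t_0}^L|\psi_\pm|V'\leq C\varepsilon\delta V'(\tau)$. Hence
\begin{equation*}
|a_\pm|\leq C\varepsilon\delta e^{-(1/2+\eta)(\tau-t_0)}.
\end{equation*}
For $\psi=\psi_\pm-a_\pm$, integrating downwards from $L$ gives
\begin{equation*}
D_\psi(x)\leq|\psi(x)|+C\int_x^L|\psi(y)|e^{-(1/2+\eta)(y-x)}dy .
\end{equation*}
This is at most $C\varepsilon\delta e^{-(1/2+\eta)(\tau-x)}$ for $x\leq\tau$, and at most $C\varepsilon\delta(1+x-\tau)^\nu$ for $x\geq\tau$. So \eqref{hidden} holds with $\bar x=\tau$. The constants $a_\pm$ do not change the local indices, and \eqref{gap} proves (a).

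For (b), compare $F$ itself with $F_\psi$, where $\psi$ is the constant $\varepsilon V'(\log n)/V'(t_0)\leq\varepsilon$. Then $V_\psi-V=(e^\psi-1)(V-V(t_0))$ on $[t_0,\infty)$. We have $V(x)-V(t_0)\leq2V'(t_0)$ for all $x\geq t_0$, and $V(t)-V(t_0)\geq cV'(t_0)$. Thus
\begin{equation*}
V_\psi(t)-V(t)\geq c\varepsilon V'(\log n),\qquad D_\psi(x)\leq C\varepsilon V'(\log n)/V'(x).
\end{equation*}
The last ratio is at most $e^{-(1/2+\eta)(\log n-x)}$ for $x\leq\log n$, and is bounded on $[\log n,L]$. So \eqref{hidden} holds with $\bar x=\log n$, and (b) follows.

When $\nu=1$, all these arguments apply with $t=\infty$. Indeed $\omega'(\infty)=1/r$, and if $g\leq-\eta$ the perturbed endpoints are finite as soon as $\varepsilon<r\eta$.
\end{proof}

\section{Applications}

\noindent Many laws satisfy \eqref{SC} for all $m\geq1$ and all $t_0>0$. This is clear for the generalized Pareto laws. For the Weibull law $1-F(x)=e^{-x^a}$ we have $g(t)=(1/a-1)/t$, and we may take $r=0$. For the Burr law $1-F(x)=(1+x^a)^{-\lambda}$,
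\begin{equation*}
g(t)=\frac1{a\lambda}+\frac{1/a-1}{\lambda}\sum_{j\geq1}e^{-jt/\lambda},
\end{equation*}
and any $r\leq1/\lambda$ will do. For other laws the condition holds from an unknown level on, and it is enough to let $t_0$ grow slowly with $n$.

\bigskip
\noindent Call a density \emph{exp-log} if, near the upper endpoint, it is positive and given by a finite formula in $x$, real constants, the arithmetic operations, $\exp$ and $\log$. The normal, lognormal, gamma, beta, Student and extreme value densities are of this kind.

\begin{theorem}\label{t4}
Let $F\in D(G_\gamma)$, $\gamma\in\mathbb R$, have an exp-log density. Take any $m\geq1$, $r=0$ and $t_0=\log\log n$. Then $k^*\to\infty$ and, for all large $n$, $F$ belongs to $\F$ and satisfies \eqref{RC1} with a fixed $M$. So Theorems \ref{t1} and \ref{t2} apply. If $\gamma\neq-1/2$, Theorem \ref{t3} applies too, with a fixed $\eta$. The same holds for any $r>0$ such that $e^{rt}g^{(m)}(t)\to0$.
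\end{theorem}

\begin{proof}
Recall that a Hardy field is a field of germs of real functions at $+\infty$ that is closed under differentiation. Each of its elements is eventually zero or of constant sign. The exp-log germs form such a field, and a Hardy field can be enlarged to contain a primitive of any of its elements; see Rosenlicht (1983) \cite{ros}. If the endpoint $x_F$ is finite, we use the variable $1/(x_F-x)$.

Thus $1-F$ lies in a Hardy field containing the exp-log germs. With $x=V(t)$, we have $V'=(1-F)/F'$ and $d/dt=V'\,d/dx$. So $g$, its derivatives and their linear combinations, viewed as functions of $x$, lie in this field. In particular, $g$ and all its derivatives are eventually monotone.

The ratio $(V(t+2)-V(t+1))/(V(t+1)-V(t))$ tends to $\exp(\lim g)$. It also tends to $e^\gamma$, since $F\in D(G_\gamma)$. Hence $g\to\gamma$. If a function has a finite limit and an eventually monotone derivative, that derivative tends to zero. By induction, every derivative of $g$ tends monotonically to zero from some level on. This gives \eqref{SC} with $r=0$, \eqref{RC1}, and \eqref{RC2} if $\gamma\neq-1/2$.

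For $r>0$, the function $e^{rt}g^{(m)}(t)$ is eventually monotone, because $rg^{(m)}+g^{(m+1)}$ has eventually constant sign. If it tends to zero, \eqref{SC} follows. Finally, for each $K$ we have $\theta(\log(n/K))\leq K^{-1/2}$ for large $n$, and so $k^*\geq K$.
\end{proof}

\noindent We spell out two cases of Theorem \ref{t4}, for the upper $p$-quantile with $p\leq1/n$. Here $t=\log(1/p)$ and $\Delta=t-\tau=\log(k^*/(np))$.

\bigskip
\noindent\emph{Second order tails.} Let $m=1$ and $|g'(t)|\asymp e^{-\rho t}$, with $\rho>r$ unknown. Then $\delta\asymp n^{-\rho/(2\rho+1)}$ and $V'(t)\asymp e^{\gamma t}$. The orders of the lengths, attained by our intervals and unimprovable, are as follows.
\begin{equation*}
\begin{array}{lll}
\text{index},&r>0,\ \gamma\neq-1/2:&n^{-\rho/(2\rho+1)},\\[2pt]
\text{endpoint},&r>0,\ -1/2<\gamma<0:&n^{(\gamma-\rho)/(2\rho+1)},\\[2pt]
\text{endpoint},&r>0,\ \gamma<-1/2:&n^{\gamma},\\[2pt]
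\text{quantile},&r>0,\ \gamma>0,\ \delta\Delta\leq1:&V(t)\,\delta\Delta,\\[2pt]
\text{quantile},&r=0,\ \gamma>0,\ \delta\Delta^2\leq1:&V(t)\,\delta\Delta^2 .
\end{array}
\end{equation*}
The first line is the minimax rate of estimation for \emph{known} $\rho$, found by Hall and Welsh (1984) \cite{hw} and Drees (1998) \cite{drees98}. The last two lines show that the cost of having no lower bound on $\rho$ is of the exact order $\Delta$. For $\gamma>0$ we have $W(t)\asymp V(t)\min(1,\delta\Delta^\nu)$ at all levels $t\geq\log n$. So the relative length of $B_n(t)$ tends to zero in probability whenever that of any valid interval does.

\bigskip
\noindent\emph{The normal tail.} Here $g(t)\sim-1/(2t)$, and the monotone density theorem gives $\theta(t)\asymp t^{-m-1}$. With $r=0$ we get $k^*\asymp(\log n)^{2m+2}$ and, for $\Delta=o(\log n)$,
\begin{equation*}
W(t)/V'(t)\asymp\Delta^{m+2}/(\log n)^{m+1}.
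\end{equation*}
An error $o(V'(t))$ in the quantile is a vanishing relative error in its exceedance probability. For $\log(1/p)\sim\log n$, intervals valid on $\F_{m,0}(t_0)$ can therefore reach this accuracy if and only if
\begin{equation*}
\log\frac1{np}=o\big((\log n)^{(m+1)/(m+2)}\big).
\end{equation*}
This is the reason for allowing $m>1$.

\bigskip
\noindent The rule \eqref{rule} also gives a point estimator that adapts to every $\rho>0$ without loss in the rate.

\begin{theorem}\label{t5}
Take $m=1$, $r=0$ and $\hat\gamma=P_{n,s^3\hat k}(s)$, with $\hat\gamma=0$ if this is undefined. Fix $t_0,M,K,\rho>0$. Then
\begin{equation*}
\hat\gamma-\gamma=O_p\big(n^{-\rho/(2\rho+1)}\big),
\end{equation*}
uniformly over the laws $F\in\F_{1,0}(t_0)$ that satisfy \eqref{RC1} and $|g(t)-\gamma|\leq Ke^{-\rho t}$ for $t\geq t_0$.
\end{theorem}

\begin{proof}
Let $t_n=(\log n)/(2\rho+1)$ and $\varepsilon_n=e^{-\rho t_n}=(ne^{-t_n})^{-1/2}$. For $t\geq t_0+1$,
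\begin{equation*}
\theta(t)\leq\int_{t-1}^\infty\theta=|g(t-1)-\gamma|\leq Ke^{-\rho(t-1)}.
\end{equation*}
So $\tau\leq t_n+O(1)$, $\delta=O(\varepsilon_n)$ and $k^*\to\infty$, uniformly. On the event of Lemma \ref{l3}, \eqref{close} with $\hh=\hh^\circ$ gives $|\hat\gamma-g(T)|\leq C\delta$. Also $|g(T)-g(\tau)|\leq C\delta$, since $|T-\tau|\leq C$ and $\theta\leq C\delta$ between these levels. If $\tau\geq t_n$, then $|g(\tau)-\gamma|\leq K\varepsilon_n$. Otherwise \eqref{tau} gives
\begin{equation*}
|g(\tau)-\gamma|\leq(t_n-\tau)\delta+K\varepsilon_n=\varepsilon_n\big\{(t_n-\tau)e^{-(t_n-\tau)/2}+K\big\}\leq(1+K)\varepsilon_n .\qedhere
\end{equation*}
\end{proof}

\noindent Thus the shape condition removes the iterated logarithm found in \cite{ck15} and \cite{bt} for unrestricted second order classes. The best constants, and the optimal lengths when $\gamma=-1/2$, are not determined here.

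\section{The role of the decay rate}

\noindent Our intervals for quantiles need no positive $r$, while the interval for $\gamma$ does. This difference cannot be avoided.

\begin{lemma}\label{l5}
Let $m=1$ and $r=0$, and let $F$ satisfy the hypotheses of Theorem \ref{t3}. Suppose that an interval $S$ covers the extreme value index with probability at least $1-\alpha$ under every law of $\F$ that lies in a domain of attraction. Then $\PP_F(|S|=\infty)\geq1-2\alpha$.
\end{lemma}

\begin{proof}
By \eqref{RC1}, the monotone function $g$ is bounded, so $\theta$ is integrable. For finite $t$, so are the functions $\theta_\pm$ in the proof of Theorem \ref{t3}. The two laws used there for part (a) thus lie in domains of attraction, and their indices differ by
\begin{equation*}
\int_\tau^\infty(\theta_+-\theta_-)\geq\varepsilon\delta(t-\tau).
\end{equation*}
Hence $\PP_F(|S|\geq\varepsilon\delta(t-\tau))\geq1-2\alpha-\beta$, where $\varepsilon$ does not depend on $t$. Let $t\to\infty$ and then $\beta\to0$.
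\end{proof}

\noindent Under the basic shape condition alone, one can therefore certify quantiles far beyond the sample, although no valid interval for the extreme value index is almost surely bounded.

\end{document}
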